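# A metric for probability distributions under Markov switching

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Suppose that a hidden, stationary, symmetric two-state Markov chain decides which of two distributions generates each observation. We prove that the square root of the resulting coding redundancy per symbol is a metric on probability distributions, for every flip probability strictly between 0 and 1. Flip probability 1/2 gives the Jensen-Shannon metric, up to a constant factor. On an alphabet with at least three letters, this is the only member of the family that embeds isometrically in Hilbert space. The triangle inequality can fail when the symmetric switching chain has order three.**

## I. Introduction

Endres and Schindelin [4] arrived at their metric through a coding problem. Each observation comes from $P$ or from $Q$, both are used equally often, and the coder is not told which one is in use. The coder's excess codelength is the Jensen-Shannon divergence, and its square root satisfies the triangle inequality.

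In that problem the choices between $P$ and $Q$ are independent. A source that alternates between two regimes usually has memory, which a good coder will exploit. Is the square root of the remaining redundancy still a metric? We have not found this question in the literature.

We show that the answer is yes for first-order Markov switching (Theorem 1). The redundancy is now the information rate of a hidden Markov process. It is not a sum over letters and has no known closed form in general, so the termwise proof of [4] does not apply. A proof by Hilbert space embedding is impossible once there are three letters (Theorem 2). Some restriction on the memory is also necessary (Theorem 3).

We work with a finite alphabet and indicate the extension to general ones after Theorem 1. Logarithms are natural unless a base is shown.

## II. Motivation

Let $\mathcal F_N$ be the set of distributions on $N$ letters. Fix $\theta\in(-1,1)$, and let $(S_t)_{t\in\mathbb Z}$ be the stationary Markov chain on $\{+1,-1\}$ that changes sign with probability $(1-\theta)/2$. Given $S$, the observations $X_t$ are independent, with law $P$ if $S_t=+1$ and law $Q$ otherwise.

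The best codelength per symbol is the entropy rate $\bar H(X)$. An observer who sees $S$ needs only $\frac12H(P)+\frac12H(Q)$. The redundancy is therefore

$$F(P,Q)=\bar H(X)-\tfrac12H(P)-\tfrac12H(Q)=\lim_{n\to\infty}\tfrac1n I(S_1^n;X_1^n)=I(S_0;X_0\mid X_{<0}), \tag{1}$$

and we study

$$D_\theta(P,Q)=\sqrt{2F(P,Q)} .$$

For $\theta=0$, $F$ is the Jensen-Shannon divergence $J$, and $D_0$ is the metric of [4].

When $\theta\ne0$, the past supplies a random, biased prior for the next choice. The information gain under a fixed biased prior is not symmetric in $P$ and $Q$, and even after symmetrization its square root need not be a metric (see the proof of Theorem 3). Moreover, the law of the prior depends on $P$ and $Q$, so each side of a triangle has its own.

The proof uses this dependence. If the triangle inequality failed, the longest side would predict $S_0$ considerably better than the shortest. Good prediction reduces the value of each further observation, and we show that it does so by enough to exclude the failure.

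## III. Proof of the metric property of $D_\theta$

*Definition 1:* For $z\in[-1,1]$, $\lambda=(1+z)/2$ and $p,q\ge0$, let

$$L_z(p,q)=\lambda p\log\frac{p}{\lambda p+(1-\lambda)q}+(1-\lambda)q\log\frac{q}{\lambda p+(1-\lambda)q},$$

and let $J_z(P,Q)=\sum_iL_z(p_i,q_i)$. Thus $J=J_0$.

If the data $\mathcal G$ are conditionally independent of $X_0$ given $S_0$, and $V=E[S_0\mid\mathcal G]$, then

$$I(S_0;X_0\mid\mathcal G)=E\,J_V(P,Q). \tag{2}$$

We first write $L_z$ as an integral. Let $T(p,q)$ be the triangle $\{\sqrt q\le y\le x\le\sqrt p\}$ if $p\ge q$, and $\{\sqrt p\le x\le y\le\sqrt q\}$ if $p\le q$. Its area is $\frac12(\sqrt p-\sqrt q)^2$. On it we use the variables $w=\log(x/y)$ and $t=e^{-|w|}$.

For $|z|<1$, the function $L_z(x^2,y^2)$ and its gradient vanish on the diagonal, and

$$-\partial_x\partial_yL_z(x^2,y^2)=\frac{1-z^2}{\cosh w+z\sinh w}=\sqrt{1-z^2}\,\operatorname{sech}(w+\operatorname{artanh}z).$$

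Hence, for a random variable $V$ with values in $(-1,1)$,

$$E\,L_V(p,q)=\iint_{T(p,q)}k_V(w)\,dx\,dy,\qquad k_V(w):=E\,\frac{1-V^2}{\cosh w+V\sinh w}. \tag{3}$$

For a bounded function $m\ge0$ on $(0,1]$, put $[m]_{pq}=\iint_{T(p,q)}m(t)\,dx\,dy$. With $s(t)=2t/(1+t^2)=\operatorname{sech}w$, we have $[s]_{pq}=L_0(p,q)$ and $\int_0^1s=\log2$.

*Lemma 1:*

1. If $m/s$ is nondecreasing, then $[m]_{pq}\ge L_0(p,q)\int_0^1m\,/\log2$. If $m/s$ is nonincreasing, the reverse inequality holds.
2. If $m$ is nondecreasing and $0\le k(w)\le m(e^{-|w|})$, then for all $p,q,r\ge0$,

$$\iint_{T(p,q)}k-\iint_{T(r,q)}k\ \le\ [m]_{pr}+2\sqrt{[m]_{pr}[m]_{rq}} .$$

*Proof:* 1. By symmetry we may take $p\ge q$. Substituting $y=tx$ gives $[m]_{pq}=\frac12\int_0^1m(t)\,(p-q/t^2)_+\,dt$. The weight $(p-q/t^2)_+$ is nondecreasing, so the claim is Chebyshev's integral inequality for the measure $s(t)\,dt$.

2. If $p$ lies between $q$ and $r$, then $T(p,q)\subset T(r,q)$. If $q$ lies between $p$ and $r$, then $T(p,q)\subset T(p,r)$. In both cases the claim follows.

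Otherwise, $T(p,q)$ consists of $T(p,r)$, $T(r,q)$ and a rectangle whose area is twice the geometric mean of the areas of these two triangles. It suffices to show that the mean of $m(t)$ over the rectangle is at most its mean over either triangle.

Let $b_1<b<b_2$ be the square roots of $p,r,q$ in increasing order. At a uniform point of the rectangle, $t=U/W$, where $U$ and $W$ are uniform on $[b_1,b]$ and $[b,b_2]$. Let $\zeta$ be uniform on $[0,1]$.

At a uniform point of the lower triangle, condition on the larger coordinate $c\le b$. Then $t$ is distributed as $\zeta+(1-\zeta)b_1/c$. This is at least $\zeta+(1-\zeta)b_1/b$, which has the law of $U/b\ge U/W$.

In the upper triangle, condition on the smaller coordinate $c\ge b$. Then $1/t$ is distributed as $\zeta+(1-\zeta)b_2/c$. This is at most $\zeta+(1-\zeta)b_2/b$, which has the law of $W/b\le W/U$.

So $t$ is stochastically larger on either triangle than on the rectangle. ◇

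*Definition 2:* To a pair $(P,Q)$ we attach the predictor $Z=E[S_0\mid X_{<0}]$ and the numbers

$$v=EZ^2,\qquad a=\operatorname{artanh}v,\qquad \nu=e^{-2a}=\frac{1-v}{1+v},$$

$$B=E\sqrt{1-Z^2},\qquad h=1-\sum_i\sqrt{p_iq_i}.$$

We also write $\tau=\theta^2/(1-\theta^2)$.

Note that $EZ=0$, $|Z|\le|\theta|$ and $F=E\,J_Z$. Exchanging $P$ and $Q$ replaces the law of $Z$ by that of $-Z$, so it changes none of these numbers.

*Lemma 2:* $F\ge J\log_2(1+\nu)$, $\ F\ge JB^2$, and $J\ge h\log2$.

*Proof:* From $E[(1\mp Z)(Z\pm v)^2]\ge0$ we get $|EZ^3|\le v(1-v)$. By the Cauchy-Schwarz inequality,

$$(1-v)^2\le k_Z(w)\,E[(1-Z^2)(\cosh w+Z\sinh w)]\le k_Z(w)(1-v)(\cosh w+v|\sinh w|).$$

In terms of $t$ this reads $k_Z(w)\ge 2\nu t/(1+\nu t^2)$. The right side has integral $\log(1+\nu)$ over $[0,1]$, and its ratio to $s$ is nondecreasing. Lemma 1.1 and (3) give the first bound.

Cauchy-Schwarz also gives $B^2\le k_Z(w)\,E[\cosh w+Z\sinh w]=k_Z(w)\cosh w$, which yields the second. The third is Lemma 1.1 with $m=1$, summed over the letters. ◇

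The next lemma says that the prediction error $1-v$ determines the information rate up to a factor $5/2$, for all nonzero $\theta$ and all $P,Q$.

*Lemma 3:* If $\theta\ne0$, then $\ a\le2\tau F\le\frac52a$.

*Proof:* We may assume $P\neq Q$, so $F>0$ by Lemma 2. Let $Y=E[S_0\mid X_{\le0}]$. Since $\theta Y=E[S_1\mid X_{\le0}]$, stationarity shows that $\theta Y$ has the law of $Z$. By (1), $F=Eg(Y)-Eg(Z)$, where

$$g(y)=\tfrac12(1+y)\log(1+y)+\tfrac12(1-y)\log(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)} .$$

Using $\theta^{-2j}-1\ge j/\tau$ and $EZ^{2j}\ge v^j\ge v^{2j-1}$, we find

$$2\tau F=2\tau\sum_{j\ge1}\frac{(\theta^{-2j}-1)EZ^{2j}}{2j(2j-1)}\ge\sum_{j\ge1}\frac{v^{2j-1}}{2j-1}=a .$$

For the upper bound, put $\omega(y)=\Pr(|\theta Y|\le y<|Y|)$. Every even, absolutely continuous $f$ satisfies $Ef(Y)-Ef(Z)=\int_0^1f'\omega$. We take $f=y^2$, $f=g$ and $f=-\sqrt{1-y^2}$. Bayes' rule gives $E\sqrt{1-Y^2}=(1-h)B$, so

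$$\frac v\tau=\int_0^12y\,\omega\,dy,\qquad F=\int_0^1\operatorname{artanh}(y)\,\omega\,dy,\qquad hB=\int_0^1\frac{y\,\omega}{\sqrt{1-y^2}}\,dy .$$

In particular $v>0$. Write $y=\tanh\sigma$, and let $E^*$ refer to the probability density $2\tau y\,\omega(y)/v$. Then

$$\beta:=\frac{2\tau F}{v}=E^*[\sigma\coth\sigma],\qquad \frac{\beta hB}{F}=E^*[\cosh\sigma].$$

For $\sigma>0$,

$$\sigma\coth\sigma\le\sigma+e^{-\sigma}\le\sigma+\log(1+e^{-\sigma}+e^{-2\sigma})=\log(1+2\cosh\sigma).$$

Jensen's inequality therefore gives $\Phi(\beta):=(e^\beta-1)/\beta\le2hB/F$.

Lemma 2 implies $F^2\ge(hB)^2\log2\,\log(1+\nu)$. Since $1/\log(1+\nu)\le1/\nu+1/2$, we obtain

$$\Phi(\beta)^2\le\frac2{\log2}\,(1+2e^{2a}). \tag{4}$$

Suppose that $2\tau F>\frac52a$, that is, $\beta>\frac52a\coth a\ge\frac52$. The function $\Phi(\beta)=\int_0^1e^{\beta u}du$ is increasing and log-convex.

If $a\le\frac12$, then $\Phi(\beta)^2>\Phi(\frac52)^2>20$, while the right side of (4) is less than $19$.

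If $a\ge\frac12$, the right side of (4) is less than $7e^{2a}$, so $\log\Phi(\beta)<a+1$. On the other hand, the tangent to $\log\Phi$ at $3$ gives $\log\Phi(\beta)\ge0.719\beta-0.307$. From $\sinh a\le ae^{a^2/6}$ we have $(a\coth a)^2=a^2+(a/\sinh a)^2\ge1+\frac23a^2$. By Cauchy-Schwarz,

$$a+1.307\le\sqrt{1.5+1.307^2}\,\sqrt{1+\tfrac23a^2}\le1.792\,a\coth a<0.719\beta .$$

Thus $\log\Phi(\beta)>a+1$. Both cases are contradictory. ◇

We come to the main result.

*Theorem 1:* For every $\theta\in(-1,1)$ and every $N$, $D_\theta$ is a metric on $\mathcal F_N$.

*Proof:* Symmetry follows from the invariance of $S$ under a global change of sign. Clearly $F(P,P)=0$, and Lemma 2 shows that $F(P,Q)>0$ for $P\ne Q$. The case $\theta=0$ is the theorem of [4], so it remains to prove the triangle inequality for $\theta\ne0$ and distinct $P,Q,R$.

Quantities without an index refer to $(P,Q)$, those with index 1 to $(P,R)$, and those with index 2 to $(R,Q)$. Put

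$$\kappa=\frac1{\log2}-1=0.44269\ldots,\qquad \chi(\xi)=\xi\,\bigl(1+\kappa(1-\xi)\bigr).$$

*Lemma 4:* With $\xi=\sqrt{\nu\nu_2}$,

$$F-F_2\le\chi(\xi)\left(J_1+2\sqrt{J_1J_2}\right).$$

*Proof:* The first step is to express $F-F_2$ through a single random prior. Generate $X'$ from the same chain $S$ using the pair $(R,Q)$, conditionally independently of $X$. In $I(S_1^n;X_1^n)$, replace the observations $X_j$ by $X'_j$ one at a time, from right to left. The chain rule gives

$$I(S_1^n;X_1^n)-I(S_1^n;{X'}_1^{n})=\sum_{j=1}^n\bigl[I(S_j;X_j\mid\mathcal G_j)-I(S_j;X'_j\mid\mathcal G_j)\bigr],$$

where $\mathcal G_j=(X_1^{j-1},{X'}_{j+1}^{n})$. Divide by $n$, and use (2), martingale convergence and the continuity of $J_z$ in $z$. This gives

$$F-F_2=E\,[J_V(P,Q)-J_V(R,Q)],\qquad V=E[S_0\mid X_{<0},X'_{>0}]. \tag{5}$$

Next we bound $k_V$. Let $Z'=E[S_0\mid X'_{>0}]$. Because $S$ is reversible, $Z'$ has the law of $Z_2$. The variables $Z$ and $Z'$ are conditionally independent given $S_0$. Hence their joint law has density $1+zz'$ with respect to the product of their marginals, and $V=(Z+Z')/(1+ZZ')$.

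It follows that, for *independent* copies of $Z$ and $Z_2$,

$$k_V(w)=E\left[\sqrt{1-Z^2}\sqrt{1-Z_2^2}\,\operatorname{sech}(w+\operatorname{artanh}Z+\operatorname{artanh}Z_2)\right].$$

The function $\operatorname{sech}$ is the Fourier transform of a positive function. Applying Cauchy-Schwarz to that Fourier integral gives $k_V(w)^2\le C(Z)\,C(Z_2)$. Here, with $\tilde Z$ an independent copy of $Z$,

$$C(Z)=E\,\frac{(1-Z^2)(1-\tilde Z^2)}{1-Z\tilde Z}=1-E\,\frac{(Z-\tilde Z)^2}{1-Z\tilde Z}.$$

We have $E(Z-\tilde Z)^2=2v$ and $E[(Z-\tilde Z)^2(1-Z\tilde Z)]=2v+2v^2$. Another application of Cauchy-Schwarz yields $C(Z)\le1-2v/(1+v)=\nu$. Likewise $C(Z_2)\le\nu_2$. Thus

$$k_V(w)\le\xi\quad\text{for all }w. \tag{6}$$

This bound improves for $t\le\xi$. We may take $w\ge0$, since otherwise we can replace $V$ by $-V$. Let $E^*$ denote expectation with density $1-V$, and put $W=(1-V)/(1+V)$. Then $k_V(w)=2t\,E^*[1/(1+Wt^2)]$.

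Set $y=1/(1+W\xi^2)$ and $c=t^2/\xi^2\le1$. By (6) at $t=\xi$, we have $E^*y\le\frac12$. The function $1/(1+Wt^2)=y/(c+(1-c)y)$ is increasing and concave in $y$, so its mean is at most $1/(1+c)$. Consequently

$$k_V(w)\le m(t):=\begin{cases}2t/(1+t^2/\xi^2),&t\le\xi,\\ \xi,&t\ge\xi.\end{cases}$$

The function $m$ is nondecreasing, $m/s$ is nonincreasing, and

$$\int_0^1m=\xi^2\log2+\xi(1-\xi)=\chi(\xi)\log2 .$$

By (3) and both parts of Lemma 1, the contribution of letter $i$ to (5) is at most

$$\chi(\xi)\left(L_0(p_i,r_i)+2\sqrt{L_0(p_i,r_i)L_0(r_i,q_i)}\right).$$

Summing over $i$ and applying Cauchy-Schwarz proves the lemma. ◇

Now suppose that $\sqrt F>\sqrt{F_1}+\sqrt{F_2}$. Exchanging $P$ and $Q$ if necessary, we may assume $a_1\le a_2$. By Lemma 3,

$$\tfrac52a\ge(\sqrt{a_1}+\sqrt{a_2})^2\ge3a_1+a_2 .$$

Put $A=a_1+a_2$. Then $a+a_2\ge1.2a_1+1.4a_2\ge1.3A$, so $\xi\le e^{-1.3A}$. We have $\log\chi(\xi)\le\log\xi+\kappa(1-\xi)$, and the right side increases on $(0,1]$. Hence

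$$2\log\chi(\xi)\le-2.6A+2\kappa(1-e^{-1.3A}). \tag{7}$$

Let $\rho_j=\log_2(1+\nu_j)$, so that $\rho_1\ge\rho_2$. The function $\log(1+\nu)/\nu=\int_0^1du/(1+\nu u)$ is log-convex. The tangent to its logarithm at $\nu=1$ gives $\log\rho_j\ge\log\nu_j+\frac{1-\kappa}2(1-\nu_j)$. Since $2-\nu_1-\nu_2\ge1-\nu_1\nu_2$,

$$\log(\rho_1\rho_2)\ge-2A+\tfrac{1-\kappa}2(1-e^{-2A}). \tag{8}$$

The right side of (8) minus that of (7) vanishes at $A=0$. Its derivative in $A$ is at least

$$0.6-2.6\kappa\,e^{-A}+(1-\kappa)e^{-2A}.$$

This quadratic in $e^{-A}$ is positive, because $(2.6\kappa)^2<1.33<2.4(1-\kappa)$. Therefore $\chi(\xi)\le\sqrt{\rho_1\rho_2}\le\rho_1$.

Lemmas 4 and 2 now give

$$F-F_2\le\rho_1J_1+2\sqrt{\rho_1J_1\,\rho_2J_2}\le F_1+2\sqrt{F_1F_2},$$

contrary to our supposition. ◇

The same proof applies to probability measures on any measurable space. One defines $F$ by the mutual information in (1), takes densities with respect to $P+Q+R$, and replaces sums over letters by integrals.

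The metric is bounded. Indeed, $F$ is at most the entropy rate of $S$, which is the binary entropy of $(1-\theta)/2$. This value is attained whenever $P$ and $Q$ have disjoint supports.

## IV. Asymptotic approximations and their consequences

Concavity of $J_z$ in $z$ gives $F\le J$. Lemmas 2 and 3, together with $\log_2(1+\nu)\ge\nu$, then give

$$e^{-4\tau J}J\le F\le J .$$

So for fixed $\theta$, the approximation $D_\theta^2\approx\frac14\chi^2(P,Q)$ of [4] remains valid as $P\to Q$ with $Q$ of full support. The memory first appears at the next order.

Let $U$ take the value $(p_i-q_i)/(p_i+q_i)$ with probability $(p_i+q_i)/2$. Put $M_k=EU^k$ and $\gamma_k=\theta^k/(1-\theta^k)$.

*Lemma 5:* For fixed $\theta\neq0$, as $M_2\to0$,

$$F=J-\sum_{k\ge2}\frac{(-1)^k\gamma_k}{k(k-1)}M_k^2+o(M_2^2).$$

*Proof:* Take $U$ independent of $Z$. Both have mean zero, so Definition 1 gives

$$F=J-E[(1+ZU)\log(1+ZU)]=J-\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}M_k\,EZ^k .$$

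By Lemma 3, $|EZ^k|\le v\le2\tau J\le2\tau M_2$. Also $|M_k|\le M_2$ and $|\gamma_k|\le\tau$.

Bayes' rule gives $\theta^{-k}EZ^k=EY^k=Ef(Z,U)$, where $f(z,u)=(z+u)^k/(1+zu)^{k-1}$. This function is smooth on $[-|\theta|,|\theta|]\times[-1,1]$. Taylor's formula to first order in each variable, with mixed remainder $O_k(z^2u^2)$, gives

$$Ef(Z,U)=EZ^k+M_k+O_k(vM_2).$$

Hence $EZ^k=\gamma_kM_k+O_k(M_2^2)$, and dominated convergence finishes the proof. ◇

The metric $D_0$ embeds isometrically in Hilbert space [5]. The correction in Lemma 5 destroys this property.

*Theorem 2:* If $0<|\theta|<1$ and $N\ge3$, then $(\mathcal F_N,D_\theta)$ does not embed isometrically in a Hilbert space.

*Proof:* Suppose it does. Then $\sum_{i,j}c_ic_jF(P_i,P_j)\le0$ whenever $\sum_ic_i=0$.

Let $\alpha,\alpha'$ be finitely supported real functions on $(0,\infty)$, each summing to zero. For small $\delta>0$, give the weight $\alpha(p)\alpha'(p')$ to the distribution $(\delta p,\delta p',1-\delta p-\delta p',0,\dots,0)$. For the two distributions indexed by $(p,p')$ and $(q,q')$,

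$$J=\delta L_0(p,q)+\delta L_0(p',q')+\tfrac18\delta^2(p+p'-q-q')^2+O(\delta^3),$$

$$M_k=\delta\mu_k(p,q)+\delta\mu_k(p',q')+O(\delta^2),\qquad \mu_k(p,q):=\frac{p+q}2\Bigl(\frac{p-q}{p+q}\Bigr)^k,$$

uniformly in $k\ge2$.

In the weighted sum, every term that omits one of the variables $p,p',q,q'$ cancels. Put $A_k(\alpha)=\sum_{p,q}\alpha(p)\alpha(q)\mu_k(p,q)$, which is zero for odd $k$. Dividing by $\delta^2$ and applying Lemma 5 leaves

$$\sum_{k\ \mathrm{even}}\frac{\gamma_k}{k(k-1)}A_k(\alpha)A_k(\alpha')\ge0 . \tag{9}$$

Differentiation gives

$$-\partial_x\partial_y\mu_k(x^2,y^2)=K_k(w):=k(k-1)\operatorname{sech}^3w\,\tanh^{k-2}w .$$

With $\varphi(u)=e^u\sum_{p>e^{2u}}\alpha(p)$, it follows that

$$A_k(\alpha)=-\iint\varphi(u)\varphi(u')K_k(u-u')\,du\,du' .$$

Such functions $\varphi$ are dense in real $L^1(\mathbb R)$, and $\gamma_k$ decays exponentially. So (9) extends to any two real integrable functions.

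Choose the second function to be $\ell^{-1/2}\mathbf 1_{[0,\ell]}$ and let $\ell\to\infty$. We conclude that the even function

$$K=\sum_{k\ \mathrm{even}}\frac{\gamma_k}{k(k-1)}\Bigl(\int_{\mathbb R}K_k\Bigr)K_k$$

is positive definite.

For $k=2j+2$ we have

$$\int_{\mathbb R}K_k=k(k-1)\int_{-1}^1u^{2j}\sqrt{1-u^2}\,du=\pi(2j+1)\binom{2j}j4^{-j}.$$

These are $\pi$ times the Taylor coefficients of $(1-x)^{-3/2}$. Writing $\gamma_k=\sum_{n\ge1}\theta^{nk}$, we obtain

$$K(w)=\pi\sum_{n\ge1}\theta^{2n}\bigl(1+(1-\theta^{2n})\sinh^2w\bigr)^{-3/2}.$$

This function is holomorphic in the strip $|\operatorname{Im}w|<\pi/2$. A positive definite function that is holomorphic in such a strip satisfies $|K(x+iy)|\le K(iy)$ there [8, Sec. 7.1].

Take $y=\pi/2-\varepsilon$ and let $\varepsilon\downarrow0$. On the imaginary axis,

$$K(iy)=\pi\sum_{n\ge1}\frac{\theta^{2n}}{(\sin^2\varepsilon+\theta^{2n}\cos^2\varepsilon)^{3/2}}=O\Bigl(\sum_{n\ge1}\min(\theta^{2n}\varepsilon^{-3},|\theta|^{-n})\Bigr)=O(\varepsilon^{-1}).$$

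At $x=\operatorname{artanh}|\theta|$, however, $\sinh^2(x+iy)=-1/(1-\theta^2)+O(\varepsilon)$. The term $n=1$ then has modulus at least a positive constant times $\varepsilon^{-3/2}$, while the sum of the other terms stays bounded. This contradicts $|K(x+iy)|\le K(iy)$. ◇

A different limit shows that symmetry of the switching law is not enough for Theorem 1.

*Theorem 3:* There is a stationary third-order Markov chain $S$ on $\{+1,-1\}$, with positive transition probabilities and invariant under a global change of sign, for which the square root of the redundancy (1) violates the triangle inequality on $\mathcal F_2$.

*Proof:* Let $G_t$ be the majority of $S_{t-1},S_{t-2},S_{t-3}$. Set $S_t=G_t$, except that errors $S_t=-G_t$ occur independently with probability $\varepsilon$. The stationary law is unique, and hence invariant under a change of sign.

A step without error preserves the majority. After three such steps the last three symbols agree, and then even an error preserves it. So $\Pr(G_{t+1}\ne G_t)\le3\varepsilon^2$, and $\bar H(G)=O(\varepsilon^2\log\frac1\varepsilon)$.

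Since $H(X_0\mid G_0)\le\bar H(X)\le H(X_0\mid G_0)+\bar H(G)$, we find for $P,Q$ of full support that

$$F=\tfrac12\bigl(J_{1-2\varepsilon}+J_{2\varepsilon-1}\bigr)+O(\varepsilon^2\log\tfrac1\varepsilon)=\tfrac\varepsilon2\bigl(D(P\|Q)+D(Q\|P)\bigr)+o(\varepsilon).$$

Take $P=(\frac12,\frac12)$, $R=(\frac23,\frac13)$ and $Q=(\frac45,\frac15)$. For the pairs $(P,Q)$, $(P,R)$ and $(R,Q)$, the sum of the two Kullback divergences is $\log 2$ times $\frac35$, $\frac16$ and $\frac2{15}$, respectively. As

$$\sqrt{3/5}>0.774>\sqrt{1/6}+\sqrt{2/15},$$

every sufficiently small $\varepsilon$ gives a counterexample. ◇

## V. Discussion

The case $\theta=0$ of Theorem 1 is due to Endres and Schindelin [4] and, independently, to Österreicher and Vajda [10]. Fuglede and Topsøe [5] give the Hilbert space embedding. Later extensions change the entropy function [2], [3], [10], or pass to quantum states [12], [13]. Quantum Jensen-Shannon metrics can also fail to be Hilbertian [15].

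In those works the choice between the two distributions has no memory. Here the entropy and the distributions stay classical, and the switching law changes. Our question also differs from that of comparing two stochastic processes, as in [14], since $D_\theta$ compares the two emission laws of one process.

The formula $F=E\,J_Z$ is Blackwell's [1], specialized to two states. Identity (5) is a finite-difference counterpart of Pfister's formula [11] for the derivative of the entropy rate in terms of the forward and backward filters. Lemma 5 is an expansion of the high-noise type considered there.

Ordentlich and Shayevitz [9] bounded the entropy rate of a binary chain observed through a binary symmetric channel by mean square prediction errors. Gorle and Weissman [6] give exact relations between information and prediction under Poisson sampling. What the triangle inequality requires, and Lemma 3 supplies, is a two-sided estimate whose constants depend neither on the channel nor on $\theta$. The failure of positivity in Theorem 2 is reminiscent of the one found by Lai and Vere-Jones [7] for bilinear expansions associated with the Meixner hypergeometric distribution.

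The Bayesian interpretation in [4] also carries over. By (1), $\frac12D_\theta^2$ is the expected information that one observation gives about the current regime, when the prior has been learned from all earlier observations. Theorem 1 says that this learning preserves the triangle inequality for a symmetric first-order chain, and Theorem 3 shows that it need not do so for order three.

We have not settled the case of order two, the analogue of Theorem 1 for $I(S_1^n;X_1^n)$ at finite $n$, or Hilbert space embeddability for $N=2$.

## References

[1] Blackwell, D. (1957). The entropy of functions of finite-state Markov chains. *Trans. First Prague Conf. Information Theory*, pp. 13-20.

[2] Briët, J. and Harremoës, P. (2009). Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A*, vol 79, 052311.

[3] Chen, P., Chen, Y. and Rao, M. (2008). Metrics defined by Bregman divergences. *Commun. Math. Sci.*, vol 6, pp. 915-26.

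[4] Endres, D.M. and Schindelin, J.E. (2003). A new metric for probability distributions. *IEEE Trans. Info. Theory*, vol 49, pp. 1858-60.

[5] Fuglede, B. and Topsøe, F. (2004). Jensen-Shannon divergence and Hilbert space embedding. *Proc. IEEE Int. Symp. Info. Theory*, p. 31.

[6] Gorle, A. and Weissman, T. (2026). Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.

[7] Lai, C.D. and Vere-Jones, D. (1979). Odd man out: the Meixner hypergeometric distribution. *Austral. J. Statist.*, vol 21, pp. 256-65.

[8] Lukacs, E. (1970). Characteristic Functions, 2nd ed. Griffin, London.

[9] Ordentlich, O. and Shayevitz, O. (2015). Minimum MS. E. Gerber's Lemma. arXiv:1506.00253.

[10] Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.*, vol 55, pp. 639-53.

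[11] Pfister, H.D. (2010). The capacity of finite-state channels in the high-noise regime. arXiv:1001.1214.

[12] Sra, S. (2019). Metrics induced by Jensen-Shannon and related divergences on positive definite matrices. arXiv:1911.02643.

[13] Virosztek, D. (2021). The metric property of the quantum Jensen-Shannon divergence. *Adv. Math.*, vol 380, 107595.

[14] Yang, C., Binder, F.C., Gu, M. and Elliott, T.J. (2019). Measures of distinguishability between stochastic processes. arXiv:1909.08366.

[15] Zhang, T. (2026). Metric properties: from S-divergence to quantum Jensen divergence. arXiv:2602.08164.
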